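# The Convergence Time of Selfish Interconnection to a Network with a Hub

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the interconnection network design game of Moradi Shahrivar and Sundaram, the $n$ nodes of a network $G_1$ buy edges to a second network $G_2$. When $G_2$ has a hub and every player depends on all of $G_2$, best responses made in one particular order are known to produce a Nash equilibrium. We ask what happens in this setting when nobody chooses the order. If ties are broken in a standard way, in particular in favor of one common hub, we show that every order reaches an equilibrium within $e^{O(\sqrt n)}$ moves. This is tight even for a uniformly random order. On some instances whose players differ only in their edge costs, random best responses started from the empty interconnection make $e^{\Omega(\sqrt n)}$ moves with high probability. The best order never needs more than $8n$ moves. If the players who are ever willing to buy fall into a fixed number $K$ of classes according to their free-riding radius, the worst case from the empty interconnection is $\Theta(n^{\lceil K/2\rceil})$. A random order attains the same exponent from a suitable start. Finally, twelve identical players can cycle if they may choose between two hubs.

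## I. Introduction

The links that join two infrastructure networks are often added one at a time by local operators, each reacting to what the others have built. Moradi Shahrivar and Sundaram [1] modeled this situation as a game with the distance-based utilities of Jackson and Wolinsky [2]. Every node of a network $G_1$ is a player, who pays for edges to a network $G_2$ and benefits from short paths to the nodes on which she depends.

The main existence result of [1] concerns the case where $G_2$ has a hub and the dependencies are complete. A player with a high edge cost then has a radius, and she free rides whenever somebody within that radius has connected to the hub. An equilibrium is obtained by letting the low-cost players move first and the others follow in increasing order of radius. As noted in [1], this is a sequence of best responses. Arranging it, however, requires a coordinator who knows every player's radius.

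In this paper, we ask how much that coordination is worth. Do the players reach an equilibrium when they move in an arbitrary or a random order, and how long does it take? The difficulty is that free riding between players of different radii can be one-sided. Known convergence results for undirected public goods games [3] therefore do not apply, while directed public goods games can cycle [4].

We work under the same assumptions as [1] on $G_2$ and the dependencies, and break ties as its algorithm does. We show that every order converges, and that the worst-case number of moves is $e^{\Theta(\sqrt n)}$. The square root comes from the geometry of $G_1$. Players who are content with their edges occupy disjoint balls, so their radii form an integer partition of size $O(n)$. Each new purchase increases this partition lexicographically.

Our main result is that the matching lower bound holds for a uniformly random order started from the empty interconnection. This is so even though every profile is within $8n$ moves of an equilibrium. We also determine the effect of heterogeneity, whose influence on welfare was simulated in [1]. With $K$ classes of players, the worst case from the empty interconnection is $\Theta(n^{\lceil K/2\rceil})$, so every second class costs a factor of $n$. From a suitable initial profile, a random order comes within a polylogarithmic factor of this bound.

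## II. Definitions

Networks are finite, undirected and unweighted. We write $d_G$ for the distance in $G$, which is infinite between different components. The *ball* of radius $s$ around a node is the set of nodes within distance $s$ of it. A *hub* is a node adjacent to all other nodes of its network. An event holds *with high probability* if its probability tends to one as the number of players grows.

## III. Interconnection Network Design Game with a Hub

**Definition 1** ([1]). A *hub instance* consists of an arbitrary network $G_1$ on $V_1=\{x_1,\dots,x_n\}$, a network $G_2$ on $V_2=\{y_1,\dots,y_m\}$ in which $y_1$ is a hub, and players $P_1,\dots,P_n$. Player $P_i$ has an edge cost $c_i>0$ and a nonincreasing benefit function $b_i:\{1,2,\dots,\infty\}\to\mathbb R_{\ge0}$ with $b_i(\infty)=0$. She chooses $W_i\subseteq\{x_i\}\times V_2$ and receives
$$u_i=\sum_{y\in V_2}b_i(d_G(x_i,y))-c_i|W_i|,$$
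where $G$ is the union of $G_1$, $G_2$ and all the sets $W_j$.

Distances between players are always measured in $G_1$. Player $P_i$ is *low-cost* if $c_i\le b_i(1)-b_i(2)$, and *high-cost* otherwise. Whatever the others do,
$$u_i\le |W_i|\,(b_i(1)-c_i)+(m-|W_i|)\,b_i(2). \tag{1}$$
Hence buying all $m$ edges is a best response for a low-cost player. For a high-cost player, no nonempty action is better than the single edge $(x_i,y_1)$, which always yields
$$U_i=b_i(1)-c_i+(m-1)b_i(2).$$
These are the actions used in [1]. We call a player *on* if she is low-cost and holds all $m$ edges, or is high-cost and holds just the edge to $y_1$. She is *off* if she holds nothing. A profile is *regular* if every player is on or off. The *empty profile*, in which everybody is off, is regular.

**Definition 2.** In the *standard dynamics*, players are activated one at a time.

- An activated low-cost player turns on.
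- An activated high-cost player $P_i$ turns on if $U_i$ exceeds the utility of the empty action, and turns off otherwise.

A *move* is an activation that changes the player's action. A player *enters* when she moves from off to on, and *leaves* when she moves from on to off. A profile is *stable* if no move is possible. In the *random dynamics*, the activated players are chosen independently and uniformly.

Every activation selects a best response, so a stable profile is a Nash equilibrium.

## IV. Characteristics of the Best Responses

### A. Thresholds, Suppliers and Classes

The diameter of $G_2$ is at most two, so a path that has reached $V_2$ gains nothing by returning to $V_1$. If $W_i=\emptyset$, we therefore have
$$d_G(x_i,y)=\min_{j\ne i,\ (x_j,y')\in W_j}\big\{d_{G_1}(x_i,x_j)+1+d_{G_2}(y',y)\big\}. \tag{2}$$

**Lemma 1.** *Let $H$ be a set of high-cost players, each on or off, and fix arbitrary actions for all other players. For $P_i\in H$, let $d_i$ be her distance to the nearest other player of $H$ who is on. There is a threshold $\rho_i$, independent of the actions in $H$, such that $P_i$ turns on when activated if and only if $d_i>\rho_i$. The threshold is either $\infty$ or a nonnegative integer smaller than the size of her component of $G_1$.*

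*Proof.* The players of $H$ contribute $d_i+1+d_{G_2}(y_1,y)$ to the minimum in (2), and the other contributions are fixed. So the utility of the empty action is a nonincreasing function of $d_i\in\{1,\dots,n'-1,\infty\}$, where $n'$ is the size of the component. Let $\rho_i$ be the largest argument at which this function is at least $U_i$, or $0$ if there is none. ∎

On regular profiles, the best responses are described by the radii of [1]. Put
$$F_i(d)=b_i(d+1)+(m-1)b_i(d+2).$$
A high-cost player with $U_i\le0$ never enters, and we call her *inert*. For any other high-cost player, the $r$-radius $r_i$ and the $L$-radius $L_i$ are the largest integers in $\{0,\dots,n-1\}$ such that $U_i\le F_i(r_i)$ and $U_i\le m\,b_i(L_i+1)$. Her *suppliers* are the other high-cost players within distance $r_i$ and the low-cost players within distance $L_i$. A low-cost player has no suppliers.

We divide the non-inert players into ordered *classes*. The low-cost players, if there are any, form the lowest class. They are followed by one class for each value of the $r$-radius that occurs, in increasing order.

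**Lemma 2.** *In a regular profile, an activated non-inert player turns on if and only if all her suppliers are off. Moreover, if $P_j$ is a non-inert supplier of $P_i$ whose class is not lower than that of $P_i$, then $P_i$ is a supplier of $P_j$.*

*Proof.* Both claims are immediate if $P_i$ is low-cost. Otherwise, let $d_H$ and $d_L$ be her distances to the nearest other high-cost and low-cost players who are on. By (2), the empty action puts $y_1$ at distance $\min\{d_H,d_L\}+1$, and the rest of $V_2$ at distance $\min\{d_H+2,d_L+1\}$. In both cases $d_L\le d_H$ and $d_L>d_H$, its utility is
$$\max\{F_i(d_H),\ m\,b_i(d_L+1)\}.$$
This gives the first claim. In the second claim both players are high-cost, and their distance is at most $r_i\le r_j$. ∎

### B. The Role of Tie-Breaking

The next result shows that Definition 2 is generically no restriction when the hub is unique, and that some convention is needed when it is not.

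**Proposition 1.** *Consider hub instances with strictly decreasing benefit functions and $c_i\ne b_i(1)-b_i(2)$ for all $i$. Consider sequences of strictly improving best responses that start from the empty profile.*

1. *If $y_1$ is the only hub of $G_2$, every such sequence follows the standard dynamics.*
2. *If $G_2$ has at least two hubs, such a sequence can be infinite, even with twelve identical players.*

*Proof.* For the first part, assume inductively that the profile is regular. By (1), turning on is the only best response of a low-cost player. Also by (1), a nonempty best response of a high-cost player $P_i$ is a single edge $(x_i,y)$ that leaves all other nodes of $V_2$ at distance two.

Suppose $y\ne y_1$. Then some $y'\notin\{y,y_1\}$ is not adjacent to $y$, so a neighbor of $x_i$ in $G_1$ holds an edge to $y'$. This neighbor holds all $m$ edges. The empty action then yields $m\,b_i(2)>U_i$, a contradiction. Thus every best response is to be on or off, and every strictly improving one is a standard move.

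For the second part, let $y_1$ and $y_2$ be hubs. Give all players the same benefit function $b$, and the same cost, chosen so that
$$b(2)+(m-1)b(3)<U_i<2b(2)+(m-2)b(3).$$
These players are high-cost, since $U_i<m\,b(2)$. Suppose that only edges to $y_1$ and $y_2$ have been built. A player then strictly prefers the empty action if her neighbors use both hubs, and strictly prefers an edge to either hub otherwise.

Let $V_1=\mathbb Z_3\times\{1,2\}^2$, and join $(t,\alpha,\beta)$ to $(t-1,\beta,1)$ and $(t-1,\beta,2)$. Whenever player $(t,\alpha,\beta)$ builds, let her connect to $y_\alpha$. Her two neighbors in layer $t-1$ then use the same hub, while her two neighbors in layer $t+1$ use different hubs.

First let layer $0$ build. Whenever exactly layer $t$ holds edges, the players of layer $t+1$ can build one by one, after which the players of layer $t$ can withdraw one by one. This continues forever. ∎

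From now on we consider only the standard dynamics.

## V. Convergence in an Arbitrary Order

### A. The General Upper Bound

**Theorem 1.** *In every hub instance and from every initial profile, any sequence of moves has length at most $4n^2e^{2\pi\sqrt{n/3}}$.*

The proof rests on a packing bound. In the setting of Lemma 1, call $P_i\in H$ *content* if she is on and $d_i>\rho_i$.

**Lemma 3.** *The sum of $\rho_i+1$ over all content players is at most $2n$.*

*Proof.* Two content players $P_i$ and $P_j$ are at distance greater than $\max\{\rho_i,\rho_j\}$. Hence the balls of radius $\lfloor\rho_i/2\rfloor$ around the content players are disjoint. The component of $x_i$ has more than $\rho_i$ nodes, so its ball has at least $\lfloor\rho_i/2\rfloor+1\ge(\rho_i+1)/2$ nodes. ∎

*Proof of Theorem 1.* Call a move *exceptional* if the mover is low-cost, or is neither on nor off beforehand. Each player makes at most one such move. These moves cut the sequence into at most $n+1$ *phases*. In each phase Lemma 1 applies, with $H$ the set of high-cost players who are on or off.

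Fix a phase and a component of $G_1$, and suppose that at most $J$ distinct finite thresholds occur in it. Let $a_j$ be the number of content players of the component who have the $j$th smallest of these thresholds.

A player who leaves was not content, and all content players remain content after she leaves. So no $a_j$ decreases.

A player $P_i$ who enters becomes content. If another player $P_l$ thereby ceases to be content, then
$$\rho_i<d_{G_1}(x_i,x_l)\le\rho_l.$$
Thus every entry in the component strictly increases $(a_1,\dots,a_J)$ in lexicographic order.

By Lemma 3, $\sum_j j\,a_j\le2n$. Let $\Phi_J$ be the number of nonnegative integer vectors of length $J$ that satisfy this inequality, and take $J$ large enough for all phases and components. A phase contains at most $n(\Phi_J-1)$ entries, and at most $n$ more exits than entries. The total number of moves is therefore at most
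$$n+(n+1)\big(2n(\Phi_J-1)+n\big)\le4n^2\Phi_J. \tag{3}$$

We finish with the classical estimate for partitions (see [5, Ch. 14]). For every $t>0$,
$$\Phi_J\le e^{2nt}\prod_{j=1}^J(1-e^{-jt})^{-1}. \tag{4}$$
The logarithm of the product is at most $\sum_{l\ge1}\frac{1}{l(e^{lt}-1)}\le\frac{\pi^2}{6t}$. Taking $t=\pi/\sqrt{12n}$ gives $\Phi_J\le e^{2\pi\sqrt{n/3}}$. ∎

In particular, the random dynamics reach a stable profile almost surely. Until they do, each activation is a move with probability at least $1/n$. So the expected number of activations is also $e^{O(\sqrt n)}$.

### B. The Best Order

The algorithm of [1] needs at most $n$ moves from the empty profile. A linear bound holds from any profile. The idea of deleting superfluous moves is taken from Hoefer and Wagner [6].

**Proposition 2.** *From every profile of a hub instance, some sequence of at most $8n$ moves reaches a stable profile.*

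*Proof.* First make all exceptional moves. From then on, Lemma 1 applies with $H$ the set of all high-cost players. Next, let players who are on but not content leave one at a time, until none remains. This takes at most $2n$ moves in total. Continue with a shortest sequence that reaches a stable profile, which exists by Theorem 1.

A *spell* is a maximal period of this last sequence during which a given player of $H$ is on. It is *initial* if it is under way at the start, and *transient* if it both begins and ends with a move.

When a spell of $P_i$ ends, some other $P_j\in H$ within distance $\rho_i$ is on. Choose one, and call her current spell the *cause* of the spell that ends. Player $P_i$ was content at the start of her spell, so $P_j$ entered while $P_i$ was on. Hence $\rho_j<\rho_i$.

Every transient spell is a cause. Otherwise we could delete its two moves, keeping all other moves valid and the final profile unchanged. By downward induction on the threshold, every transient spell is thus obtained from an initial spell by repeatedly taking causes. An initial spell of $P_i$ yields at most $\rho_i$ spells in this way.

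By Lemma 3, there are at most $2n$ transient spells, which account for at most $4n$ moves. The other spells account for at most two moves per player. ∎

### C. The Effect of Heterogeneity

Let $T(n,K)$ be the largest possible number of moves from a regular profile, over all hub instances with $n$ players and at most $K$ classes.

**Theorem 2.** *With $\kappa=\lceil K/2\rceil$,*
$$\left\lfloor\frac{n}{48\kappa^2}\right\rfloor^{\kappa}\le T(n,K)\le n+\left(1+\frac{3n}{\kappa}\right)^{\kappa},$$
*and the lower bound holds from the empty profile. In particular, $T(n,K)=\Theta(n^{\lceil K/2\rceil})$ for fixed $K$. Moreover, for large $n$ and uniformly over $1\le K\le\sqrt n$,*
$$\log T(n,K)=\Theta\big(K\log(2n/K^2)\big).$$

To describe our lower bounds, we use the following abstraction.

**Definition 3.** A *circuit* is a set of *cells*, each with a rank in $\{1,\dots,R\}$, together with connections of two kinds.

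- A *link* $v\leftrightarrow w$ makes each of the two cells a supplier of the other.
- A *bus* $A\Rightarrow A'$ makes every cell of $A$ a supplier of every cell of $A'$. The cells of $A$ must have a common rank, lower than every rank in $A'$.

An activated cell turns on if all its suppliers are off, and turns off otherwise. The *size* of the circuit is the number of cells and links, plus the sum of $|A|+|A'|$ over all buses.

**Lemma 4.** *Take a circuit with ranks in $\{1,\dots,R\}$ and size $\sigma$, a network $G_2$ with a hub, a strictly decreasing benefit function $b$, and $n\ge4R\sigma$. There is a hub instance with $n$ players, common benefit function $b$ and at most $R$ classes, whose non-inert players are the cells. On regular profiles with the inert players off, its dynamics are those of the circuit, and every move is strictly improving.*

*Proof.* Assign to a cell $v$ of rank $\ell$ the radius $r_v=2(R+\ell)-1$, so that $2R+1\le r_v\le4R-1$. Build $G_1$ from internally disjoint paths as follows.

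- For a link, join its two cells by a path of length $2R+1$.
- For a bus $A\Rightarrow A'$ in which $A$ has rank $\ell$, add a center node. Join it to each cell of $A$ by a path of length $R+\ell$, and to each $w\in A'$ by a path of length $r_w-R-\ell$.

This uses at most $4R\sigma$ nodes. Add pendant nodes until there are $n$.

The length of a link is at most the radius of either end. Through a bus there are three kinds of paths between cells.

- From $v\in A$ to $w\in A'$, the length is $r_w$, which exceeds $r_v$.
- Between $v,v'\in A$, the length is $r_v+1$.
- Between $w,w'\in A'$, the length is $r_w+r_{w'}-2(R+\ell)>\max\{r_w,r_{w'}\}$.

All these lengths are at least $2R+1$. A path between two cells that passes through a third is therefore longer than every radius. It follows that distinct cells satisfy $d_{G_1}(v,w)\le r_w$ exactly when $v$ is a supplier of $w$ in the circuit.

The function $F(d)=b(d+1)+(m-1)b(d+2)$ is positive and strictly decreasing for finite $d$. Give cell $v$ the cost
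$$F(0)-\tfrac12\big(F(r_v)+F(r_v+1)\big),$$
and give every other node the cost $F(0)+1$. All costs exceed $F(0)-F(1)\ge b(1)-b(2)$, so all players are high-cost. The other nodes are inert. For a cell we have $F(r_v+1)<U_v<F(r_v)$, which gives the required behavior with strict preferences. ∎

*Proof of Theorem 2.* We begin with the upper bound. Suppose that $P_i$ enters and later leaves. When she leaves, one of her suppliers $P_l$ is on. This supplier entered while $P_i$ was on, so $P_i$ is not a supplier of $P_l$. By Lemma 2, $P_l$ belongs to a strictly lower class.

Let group $j$ consist of classes $2j-1$ and $2j$, and let it have $n_j$ players. Let $\mu_j$ be the number of moves made by groups $1,\dots,j$, with $\mu_0=0$. The moves of the groups below $j$ cut the sequence into $\mu_{j-1}+1$ intervals.

Within one interval, a player of class $2j-1$ who enters cannot leave. A player of class $2j$ who enters can leave only after a supplier of class $2j-1$ has entered. That supplier stays on, so she cannot enter again. Each player of group $j$ thus enters at most once per interval, and moves at most three times. This gives
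$$\mu_j+1\le(\mu_{j-1}+1)(1+3n_j).$$
Inert players move at most once each. The upper bound now follows from the inequality of arithmetic and geometric means.

For the lower bound, let $Q=\lfloor n/(48\kappa^2)\rfloor$, which we may assume is positive. For $1\le s\le Q$, take cells $f_{j,s}$ of rank $2j-1$ for $j\le\kappa$, and cells $p_{j,s}$ of rank $2j$ for $j<\kappa$. For $j<\kappa$, add the buses
$$f_{j,s}\Rightarrow p_{j,s}\quad(1\le s\le Q),\qquad \{p_{j,1},\dots,p_{j,Q}\}\Rightarrow\{f_{j+1,1},\dots,f_{j+1,Q}\}.$$
There are $2\kappa-1\le K$ ranks and the size is at most $6\kappa Q$, so Lemma 4 applies.

We define a sequence of moves $\mathrm{Pass}(j)$. It can be played whenever all $p$-cells, and all $f_{j',s}$ with $j'\ge j$, are off. Its net effect is to turn on $f_{j,1},\dots,f_{j,Q}$. In $\mathrm{Pass}(\kappa)$, these cells simply enter. For $j<\kappa$, do the following for $s=1,\dots,Q$:

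1. Play $\mathrm{Pass}(j+1)$.
2. Let $p_{j,s}$ enter, and let $f_{j+1,1},\dots,f_{j+1,Q}$ leave.
3. Let $f_{j,s}$ enter, and let $p_{j,s}$ leave.

Then $\mathrm{Pass}(1)$ can be played from the empty profile, and it has at least $Q^\kappa$ moves.

It remains to prove the uniform estimate. For a regular initial profile, Lemma 2 lets us take each threshold in a phase to be $\infty$ or $\min\{r_i,n'-1\}$, where $n'$ is the size of the component. Hence (3) holds with $J=K$. Put $t=K/n$ in (4), and use $(1-e^{-x})^{-1}\le1+1/x$. For $K^2\le n$ this gives
$$\Phi_K\le e^{2K}\prod_{j=1}^K\frac{2n}{jK}\le\left(\frac{2e^3n}{K^2}\right)^K.$$
The factor $4n^2$ in (3) is absorbed because $\log n=O(K\log(2n/K^2))$. The lower bound above has the matching order when $n\ge96\kappa^2$. Otherwise $K=\Theta(\sqrt n)$, and we apply it with $\lfloor\sqrt{n/96}\rfloor$ in place of $\kappa$. ∎

**Remark 1.** With at most two classes, the proof shows that nobody moves more than three times from a regular profile. This covers identical players. If $G_1$ has finite diameter $\Delta$, the radii can be capped at $\Delta$, so the upper bound holds with $K=\Delta+2$.

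## VI. Convergence in a Random Order

The sequence $\mathrm{Pass}(1)$ relies on a carefully chosen order. We now show that a random order can be almost as slow.

**Theorem 3.** *Fix any network $G_2$ with a hub and any strictly decreasing benefit function $b$. For every large $n$, there are hub instances with $n$ players and common benefit function $b$ as follows.*

1. *In one instance, the random dynamics started from the empty profile make at least $e^{c\sqrt n}$ moves before reaching a Nash equilibrium, with high probability. Here $c>0$ is an absolute constant.*
2. *For fixed $K$ and $\kappa=\lceil K/2\rceil$, there is an instance with at most $K$ classes, and a regular profile, from which the random dynamics make $\Omega(n^\kappa/\log^{\kappa-1}n)$ moves before reaching a Nash equilibrium, with high probability.*

We prove this with a circuit that carries out nested loops. Each module repeatedly resets the next module and waits for it to finish. By Proposition 2, no circuit can force this to happen in every order, so some resets will fail. The key property is that a reset works from any state of the next module. A failure therefore spoils only one iteration.

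We give each player an independent Poisson clock of rate one, and activate her when it rings. This produces the same sequence of activations as the random dynamics.

### A. The Construction

Fix integers $k\ge1$, $Q\ge4$ and $D_1\ge\dots\ge D_k\ge1$. The circuit consists of modules $1,\dots,k$ and a set $Z_{k+1}$ of $QD_k$ cells of rank $2k+1$. When discussing module $j$, we write
$$D=D_j,\qquad B=5D+1,\qquad M=QB,\qquad a_s=(s-1)B+1\quad(1\le s\le Q).$$
Note that $a_s+5D=sB$. Primed symbols refer to module $j+1$.

Module $j$ has the following cells:

- *step cells* $f_0,\dots,f_M$, of rank $2j-1$;
- *hold cells* $h_1,\dots,h_M$, of rank $2j$;
- *reset cells* $p_1,\dots,p_Q$, of rank $2j$;
- if $j<k$, *guard cells* $g_1,\dots,g_Q$, of rank $2j+2$.

Let $Z_j$ be the set of its step and reset cells. For $1\le t\le M$ and $1\le s\le Q$, the connections are:

1. $f_{t-1}\Rightarrow h_t$ and $h_t\leftrightarrow f_t$;
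2. $h_{a_s}\leftrightarrow p_s$ and $f_{a_s+3D}\Rightarrow p_s$;
3. the single bus $\{p_1,\dots,p_Q\}\Rightarrow Z_{j+1}$;
4. if $j<k$, $g_s\leftrightarrow f_{sB}$ and $f'_{M'}\Rightarrow g_s$.

The first group of connections makes the step cells enter in sequence. The second and third reset the next module during a stretch of $3D$ steps. The fourth halts the sequence until the next module has finished. The circuit has $2k+1$ ranks and size $O(Q\sum_jD_j)$.

The *inputs* of module $j\ge2$ are the reset cells of module $j-1$. Later we also give inputs to module 1, through a bus from new cells to $Z_1$. The lemmas below hold with or without them.

Module $j$ is *armed* if $Z_j$ is off and all its hold cells are on. Every cell of $Z_j\setminus\{f_0\}$ is linked to a hold cell, and all suppliers of the hold cells lie in $Z_j$. So in an armed module, the first move by a step, hold or reset cell can only be the entry of $f_0$.

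**Definition 4.** A state of the circuit is a *launch state* of module $j$ if both of the following hold.

1. The cell $f_0$ and the hold cells are on, while the inputs and the rest of $Z_j$ are off.
2. In no sequence of moves from this state does an input enter before $f_M$ has entered.

A *run* is the evolution from a launch state until $f_M$ enters. We write $\tau_0$ for its starting time and $\tau_t$ for the time at which $f_t$ first enters.

The guard cells and the later modules may be in any state at a launch.

### B. Properties of a Run

**Lemma 5.** *Along any sequence of moves in a run, the following hold.*

1. *The step cells enter in order and do not leave.*
2. *The cell $h_t$ can leave only after $\tau_{t-1}$, must leave before $\tau_t$, and does not return.*
3. *No reset cell of the module enters between $\tau_{a_s+3D}$ and $\tau_{sB}$.*

*Under the random dynamics, the run ends almost surely.*

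*Proof.* The inputs are off throughout the run. Every other supplier of a step cell is linked to it, so it is off when the step cell enters and cannot enter afterwards. Hence step cells do not leave.

While $h_t$ is on, the cells linked to it stay off. So $h_t$ can leave only after $f_{t-1}$ has entered, and it cannot return after that. In turn, $f_t$ can enter only after $h_t$ has left. Likewise, $p_s$ can enter only between $\tau_{a_s-1}=\tau_{(s-1)B}$ and $\tau_{a_s+3D}$. This proves the three statements.

For termination, we claim that in any stable state in which the inputs of module $j$ are off, all its step cells are on. We use downward induction on $j$.

Suppose that $p_s$ is on in such a state, so that $h_{a_s}$ is off. None of $f_{a_s},\dots,f_{a_s+3D}$ is linked to a guard. Stability then forces $f_{a_s}$ to be on, $h_{a_s+1}$ to be off, and so on until $f_{a_s+3D}$ is on. This is impossible, since that cell is a supplier of $p_s$.

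Thus all reset cells are off. If $j<k$, then $f'_{M'}$ is on by induction, so all guards are off. Stability now forces $f_0,f_1,\dots,f_M$ to be on in turn, which proves the claim.

By Theorem 1, a stable state is reached almost surely. If the run had not ended by then, both the inputs and $f_M$ would be off, contrary to the claim. ∎

Call a run of module $j$ *long* if it contains at least $QD_k(Q/2)^{k-j+1}$ moves. Let $\pi_j$ be the largest probability, over all launch states of module $j$, that the run is not long. Put
$$\pi_{k+1}=0,\qquad \varepsilon_j=80\,QD_j\,2^{-D_j}.$$
The $s$th *call* of a run is the period from $\tau_{a_s}$ to $\tau_{sB}$. It *succeeds* if it contains at least $QD_k(Q/2)^{k-j}$ moves.

**Lemma 6.** *Given the history up to its start, a call of module $j$ fails with probability at most $\varepsilon_j+\pi_{j+1}$.*

*Proof.* Divide the call into five *stages* $(\tau_{a_s+(i-1)D},\tau_{a_s+iD})$, for $1\le i\le5$. Let $X$ consist of the reset and guard cells of module $j$, the set $Z_{j+1}$, and, if $j<k$, the hold cells of module $j+1$. Since $D_{j+1}\le D_j$ when $j<k$, we have $|X|\le16QD$. Call a stage *complete* if every cell of $X$ is activated during it.

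Suppose that $v\in X$ is not activated during a given stage. Then for each of the $D$ indices $t$ of that stage, $f_t$ is activated before $v$ after time $\tau_{t-1}$. This event has probability $1/2$ given the history up to $\tau_{t-1}$, and it is determined by time $\tau_t$. So $v$ misses the stage with probability at most $2^{-D}$. The probability that some stage is incomplete is at most $5|X|2^{-D}\le\varepsilon_j$.

Assume that the first three stages are complete. All suppliers of $p_s$ are off during these stages. Hence $p_s$ is on from the end of stage 1 to the end of stage 3. Consequently, $Z_{j+1}$ is off from the end of stage 2 to the end of stage 3.

*Case $j=k$.* Assume that stages 4 and 5 are also complete. By Lemma 5, no reset cell enters during them. Any reset cell that is still on has index at most $s$, so the step cell that supplies it is on. All reset cells are therefore off by the end of stage 4. Each of the $QD_k$ cells of $Z_{k+1}$ has then entered by the end of stage 5, and the call succeeds.

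*Case $j<k$.* During stage 3, all suppliers of the hold cells of module $j+1$ are off. So are the two suppliers $f_{sB}$ and $f'_{M'}$ of $g_s$. At time $\tau_{a_s+3D}$, module $j+1$ is therefore armed and $g_s$ is on.

From then on, along any sequence of moves, $g_s$ stays on and $f_{sB}$ stays off until $f'_{M'}$ enters. By Lemma 5, no input of module $j+1$ enters during this period.

The run of module $j$ ends almost surely, so $f'_{M'}$ does enter. Before that, module $j+1$ must cease to be armed, which happens by the entry of $f'_0$. At that moment its inputs are off, since they are suppliers of $f'_0$. The resulting state is thus a launch state of module $j+1$, and the run that starts there ends within the call. By the strong Markov property, this run fails to be long with conditional probability at most $\pi_{j+1}$. If it is long, the call succeeds. ∎

The next lemma shows that errors do not accumulate across modules. The recursion is of the kind introduced by von Neumann [7].

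**Lemma 7.** *If $\varepsilon_j\le1/64$ for all $j$, then $\pi_1\le\sum_{j=1}^k2^{-j}\varepsilon_j$.*

*Proof.* Assume inductively that $\pi_{j+1}\le1/64$, and put $\eta=\varepsilon_j+\pi_{j+1}\le1/32$. The calls occupy disjoint periods, so a run that is not long has at least $\lceil Q/2\rceil$ failed calls. By Lemma 6, any prescribed set of that many calls fails entirely with probability at most $\eta^{Q/2}$. Since $Q\ge4$,
$$\pi_j\le2^Q\eta^{Q/2}=(4\eta)^{Q/2}\le16\eta^2\le\tfrac12(\varepsilon_j+\pi_{j+1}).$$
This is at most $1/64$, and iterating the inequality gives the result. ∎

### C. Proof of Theorem 3

By Lemma 4, it suffices to construct circuits. Every move in the resulting instances is strictly improving, so no Nash equilibrium is reached before the last move.

*Part 2.* If $\kappa=1$, take $\lfloor n/4\rfloor$ unconnected cells, all initially off. Otherwise, let $k=\kappa-1$ and $D_j=\lceil2\log_2Q\rceil$ for all $j$. The circuit has $2\kappa-1\le K$ ranks and size $O(Q\log Q)$, so we may take $Q=\Theta(n/\log n)$.

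Start with $f_0$ and the hold cells of module 1 on, and everything else off. This is a launch state, because module 1 has no inputs. We have $\varepsilon_j=O(\log Q/Q)$. By Lemma 7, with high probability the run contains at least
$$QD_k(Q/2)^k=\Omega(n^\kappa/\log^{\kappa-1}n)$$
moves.

*Part 1.* Let $k$ be large, and put $Q=4$ and $\lambda=\lceil\log_2k\rceil$. Take $D_j=\lambda$ for $j\le\lambda$, and $D_j=20$ for $j>\lambda$. Then $\varepsilon_j\le1/64$ for all $j$, and Lemma 7 gives
$$\pi_1\le320\lambda2^{-\lambda}+2^{-\lambda}=o(1).$$
A long run of module 1 has at least $2^k$ moves.

It remains to launch module 1 from the empty profile. Raise all ranks by two. Add cells $v_1,\dots,v_k$ of rank 1 and $w_1,\dots,w_k$ of rank 2, with the buses
$$v_i\Rightarrow w_i\quad(1\le i\le k),\qquad\{w_1,\dots,w_k\}\Rightarrow Z_1.$$
The cells $w_i$ are the inputs of module 1. Put $\theta=\frac34\ln k$, and consider three events.

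- **(a)** For some $i$, the cell $w_i$ is activated in $[0,1]$ and $v_i$ is not activated in $[0,\theta]$. This fails with probability at most $\exp(-(1-e^{-1})k^{1/4})$.
- **(b)** For every $i$, at least one of $v_i$ and $w_i$ is activated in $[0,\theta]$. This fails with probability at most $ke^{-2\theta}=k^{-1/2}$.
- **(c)** Every cell of module 1 is activated in each half of $[1,\theta]$. This fails with probability $O(\lambda k^{-3/8})$.

With high probability all three occur. By (a), some $w_i$ is on throughout $[1,\theta]$. By (c), the set $Z_1$ is then off throughout the second half of this interval, and module 1 is armed at time $\theta$.

By (b), each pair $v_i,w_i$ has a member on at time $\theta$. The cell $v_i$ never leaves, and $w_i$ can leave only when $v_i$ is on. Hence no $w_i$ can enter after time $\theta$, along any sequence of moves.

In a stable state every $v_i$ is on, every $w_i$ is off, and $f_0$ is on. So $f_0$ almost surely enters after time $\theta$, and its first such entry produces a launch state. The run that follows has at least $2^k$ moves with conditional probability at least $1-\pi_1$.

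The circuit has $2k+3$ ranks and size $O(k)$. By Lemma 4, it can be realized with $n$ players for some $k=\Theta(\sqrt n)$. ∎

## VII. Related Convergence Problems

By Lemma 2, the game on regular profiles is a best-shot public goods game on a directed network. Public goods games on networks go back to Bramoullé and Kranton [8], and the complexity of their directed version was studied in [9]. Here, every directed cycle of the supplier relation among non-inert players contains a mutual pair. This is a classical sufficient condition for a digraph to have a kernel [10], and so gives another view of the existence theorem of [1].

For binary public goods games with decreasing best responses on undirected, unweighted networks, Klimm and Stahlberg [3] proved convergence within $O(n^2)$ improving steps. Bayer, Kozics and Szőke [4] considered continuous actions on directed networks. They gave examples of cycles, and proved convergence results for networks that can be rescaled to symmetric ones and for a class that includes acyclic networks. Misiak and Dziubiński [11] studied convergence rates of public goods games under a random order. The supplier networks in our setting mix mutual and one-sided relations, and the proof of Theorem 3 uses both.

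The closest precedents for our methods come from matching markets. Lexicographic potentials are standard there for correlated preferences. Random dynamics can take exponential time although short paths to stability exist, both for stable marriage [12] and for locally stable matching [13]. Chains of gadgets that multiply the number of moves, as in $\mathrm{Pass}(1)$, are also a familiar way to obtain long adversarial sequences; see, for example, [14].

What is particular to the game of [1] is that priorities among players must be paid for in nodes of $G_1$. Many classes require large radii, and a content player with a large radius occupies a large ball. This tradeoff produces the exponent $\sqrt n$ in both Theorem 1 and Theorem 3.

## VIII. Conclusion

We studied uncoordinated best responses in the interconnection network design game with a hub, complete dependencies and standard tie-breaking. In the worst case, the best order needs a linear number of moves, while both the worst order and a random order need $e^{\Theta(\sqrt n)}$. With a fixed number $K$ of classes and a regular initial profile, the worst-case exponent is exactly $\lceil K/2\rceil$ for both arbitrary and random orders.

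We have not determined the constant in the exponent of $e^{\Theta(\sqrt n)}$, or the exponent for fixed $K$ when a random order starts from the empty profile. Our exponential instances contain long paths of inert players. It would be interesting to know whether convergence is faster when no player is inert, or when $G_1$ is a tree or a planar network.

## References

[1] E. Moradi Shahrivar and S. Sundaram, "The game-theoretic formation of interconnections between networks," arXiv:1605.06821, 2016.

[2] M. O. Jackson and A. Wolinsky, "A strategic model of social and economic networks," *Journal of Economic Theory*, vol. 71, 1996.

[3] M. Klimm and M. J. Stahlberg, "Complexity of equilibria in binary public goods games on undirected graphs," arXiv:2301.11849, 2023.

[4] P. Bayer, G. Kozics, and N. G. Szőke, "Best-response dynamics in directed network games," arXiv:2101.03863, 2021.

[5] T. M. Apostol, *Introduction to Analytic Number Theory*. Springer, 1976.

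[6] M. Hoefer and L. Wagner, "Matching dynamics with constraints," arXiv:1409.4304, 2014.

[7] J. von Neumann, "Probabilistic logics and the synthesis of reliable organisms from unreliable components," in *Automata Studies*. Princeton University Press, 1956.

[8] Y. Bramoullé and R. Kranton, "Public goods in networks," *Journal of Economic Theory*, vol. 135, 2007.

[9] C. Papadimitriou and B. Peng, "Public goods games in directed networks," *Games and Economic Behavior*, vol. 139, 2023.

[10] P. Duchet, "Graphes noyau-parfaits," *Annals of Discrete Mathematics*, vol. 9, 1980.

[11] W. Misiak and M. Dziubiński, "Convergence rates of random-order best-response dynamics in public good games on networks," arXiv:2602.15986, 2026.

[12] H. Ackermann, P. W. Goldberg, V. S. Mirrokni, H. Röglin, and B. Vöcking, "Uncoordinated two-sided matching markets," *SIAM Journal on Computing*, vol. 40, 2011.

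[13] M. Hoefer, "Local matching dynamics in social networks," *Information and Computation*, vol. 222, 2013.

[14] D. Ferraioli, P. W. Goldberg, and C. Ventre, "Decentralized dynamics for finite opinion games," arXiv:1311.1610, 2013.
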